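\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\mathrm{Pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Full replica symmetry breaking beyond the Almeida-Thouless line in the mean-field XY, Heisenberg and $O(m)$ spin glasses with centered Gaussian external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the phase diagram of the Sherrington-Kirkpatrick model with spins on a sphere of $\R^m$, for every $m\geq2$ and every positive temperature, in an isotropic centered Gaussian field or in zero field. The limiting free energy is given by a scalar Parisi formula. Its minimizer is a point mass exactly up to the Almeida-Thouless line predicted by Sharma and Young. Everywhere beyond this line, the minimizer is supported on an interval and has a smooth, strictly positive density there, with atoms only at the endpoints.
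\end{abstract}

\section{Introduction and main results}

In many of the alloys that motivated spin glass theory, the magnetic moments are vectors. The version of the Sherrington-Kirkpatrick (SK) model with $m$-component spins was therefore studied early on. It is called the XY model for $m=2$ and the Heisenberg model for $m=3$. De Almeida, Jones, Kosterlitz and Thouless \cite{AJKT} found that its replica symmetric solution is unstable at low temperature, and Parisi's ansatz was soon applied to it, see \cite{SCEG}. In a uniform field, the first instability is the transverse freezing of Gabay and Toulouse \cite{GT}. Sharma and Young \cite{SY} observed that a true Almeida-Thouless (AT) line \cite{AT} appears when the direction of the field is random, and they computed this line for a Gaussian field by the replica method.

Let $m\geq 2$ and let $\nu$ be the uniform probability measure on the sphere of radius $\sqrt m$ in $\R^m$. For $\beta>0$ and $h\geq0$, the Hamiltonian and the free energy are
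\[
H_N(\sigma)=\frac{\beta}{\sqrt{2N}}\sum_{i,j=1}^Ng_{ij}\,\sigma_i\cdot\sigma_j+h\sum_{i=1}^N\xi_i\cdot\sigma_i,
\qquad
F_N=\frac1N\E\log\int e^{H_N}d\nu^{\otimes N}.
\]
Here the $g_{ij}\in\R$ and $\xi_i\in\R^m$ are independent and standard Gaussian. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\xi$ for a standard Gaussian vector in $\R^m$. Set $\Lambda(x)=\log\int e^{x\cdot\sigma}\nu(d\sigma)$. For $\alpha$ in the set $\pr([0,1])$ of distribution functions on $[0,1]$, let $\Phi_\alpha$ solve
\begin{equation}\label{pde}
\partial_s\Phi_\alpha=-\frac{\beta^2}{2}\bigl(\Delta\Phi_\alpha+\alpha(s)|\nabla\Phi_\alpha|^2\bigr)\quad\text{on }[0,1]\times\R^m,\qquad \Phi_\alpha(1,\cdot)=\Lambda,
\end{equation}
and define
\[
\cP(\alpha)=\E\Phi_\alpha(0,h\xi)-\frac{m\beta^2}{2}\int_0^1s\alpha(s)\,ds.
\]
Panchenko's formula for vector spins \cite{Pan18} involves a supremum over self-overlap matrices and an infimum over matrix-valued paths. In the present model, a scalar formula suffices.

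\begin{theorem}\label{thm1}
For $m\geq2$, $\beta>0$ and $h\geq0$, we have $\lim_{N\to\infty}F_N=\min_{\alpha\in\pr([0,1])}\cP(\alpha)$. The minimizer $\alpha_P$ is unique.
\end{theorem}

Let $\mu_P$ be the probability measure with distribution function $\alpha_P$. The solution is called replica symmetric if $\mu_P$ is a point mass. It exhibits full replica symmetry breaking if the support of $\mu_P$ is a nondegenerate interval.

For Ising spins, the corresponding measure is now well understood. Toninelli \cite{Ton} proved that replica symmetry fails beyond the AT line. W.-K. Chen \cite{Chen21} proved the converse for a centered Gaussian field, Kim \cite{Kim} extended this to convex multi-species models, and Lopatto \cite{L1} settled the case of a uniform field. Full replica symmetry breaking was established by Zhou \cite{Zhou} in zero field near the critical temperature. Lopatto then proved it throughout the spin glass phase, in zero field \cite{L2} and in a uniform field \cite{L3}. We are not aware of a published proof of either the exact phase boundary or full replica symmetry breaking in our model for any $m\geq2$.

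In this paper we prove both, starting from the setting of \cite{Chen21}. For $h>0$, let $q\in(0,1)$ be the unique solution\footnote{The right side of \eqref{fixed} lies in $(0,1)$, so a solution exists. For uniqueness, divide by $h^2+\beta^2q$, as in the Latala-Guerra lemma. The left side becomes strictly increasing in $q$. The right side becomes nonincreasing, since $|\nabla\Lambda(x)|/|x|$ is nonincreasing in $|x|$ by Lemma \ref{shape} below.} of
\begin{equation}\label{fixed}
q=\frac1m\E\bigl|\nabla\Lambda\bigl(\sqrt{h^2+\beta^2q}\,\xi\bigr)\bigr|^2 .
\end{equation}
For $h=0$, set $q=0$. The stability condition of Sharma and Young is
\begin{equation}\label{at}
\frac{\beta^2}{m}\E\bigl|\nabla^2\Lambda\bigl(\sqrt{h^2+\beta^2q}\,\xi\bigr)\bigr|^2\leq1 ,
\end{equation}
and the AT line is the case of equality. When $h=0$, condition \eqref{at} reads $\beta\leq1$. We can now state the main theorem.

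\begin{theorem}\label{thm2}
Let $m\geq2$, $\beta>0$ and $h\geq0$.
\begin{enumerate}
\item[(i)] If \eqref{at} holds, then $\mu_P=\delta_q$.
\item[(ii)] If \eqref{at} fails, then there are $0\leq q_-<q_+<1$ such that
\[
\mu_P(ds)=w_-\delta_{q_-}(ds)+\varrho(s)1_{[q_-,q_+]}(s)\,ds+w_+\delta_{q_+}(ds),
\]
where $\varrho$ is smooth and strictly positive on $[q_-,q_+]$ and $w_+>0$. The numbers $q_-$ and $w_-$ are both positive if $h>0$ and both zero if $h=0$.
\end{enumerate}
\end{theorem}

In particular, $\mu_P$ never consists of finitely many atoms unless it is a single one.

As in \cite{Zhou,L2}, we exclude a gap in the support by studying the self-consistency function $\phi_\alpha$ on the gap. The covariance argument of \cite{L2} is one-dimensional. In its place we prove that, for $m\geq2$, the derivative $\phi_\alpha'$ is strictly convex on every interval on which $\alpha$ is constant. This one fact gives both parts of Theorem \ref{thm2}. Its proof has two ingredients. The first is that the Parisi equation preserves complete monotonicity in $|x|^2$, which reduces the question to Gaussian weights. The second is a sum-of-squares inequality that holds after subtracting an explicit divergence.

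Section \ref{sec2} contains the properties of \eqref{pde} and the optimality conditions. Theorem \ref{thm1} is proved in Section \ref{sec3}. In Section \ref{sec4} we state the convexity estimate and deduce Theorem \ref{thm2}. The estimate itself is proved in Section \ref{sec5}.

\section{Preliminary results}\label{sec2}

We use the following standard facts; see \cite{AC15,JT16} for $m=1$ and \cite[Sections 2 and 3]{HBC} for general $m$. If $\alpha$ is a step function, \eqref{pde} is solved by the Cole-Hopf transformation. The function $\Phi_\alpha(s,\cdot)$ is radial, $\Phi_\alpha\geq\Lambda$, and $|\nabla\Phi_\alpha|\leq\sqrt m$. Each spatial derivative of positive order is bounded uniformly in $\alpha$. If $\alpha_n\to\alpha$ in $L^1$, then $\Phi_{\alpha_n}$ and all its spatial derivatives converge uniformly, and this defines $\Phi_\alpha$ in general. Note also that
\begin{equation}\label{stat}
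\Delta\Lambda+|\nabla\Lambda|^2=m .
\end{equation}
Let $W$ be a Brownian motion in $\R^m$ independent of $\xi$. Define $X=X^\alpha$ and $\phi_\alpha$ by
\[
dX_s=\beta^2\alpha(s)\nabla\Phi_\alpha(s,X_s)\,ds+\beta\,dW_s,\quad X_0=h\xi,\qquad
\phi_\alpha(s)=\frac1m\E|\nabla\Phi_\alpha(s,X_s)|^2 .
\]
By Gronwall's inequality, $X^{\alpha_n}\to X^\alpha$ uniformly when $\alpha_n\to\alpha$ in $L^1$. Finally, the Auffinger-Chen representation states that
\begin{equation}\label{control}
\E\Phi_\alpha(0,h\xi)=\max_U\E\Bigl[\Lambda\Bigl(h\xi+\beta^2\int_0^1\alpha U\,ds+\beta W_1\Bigr)-\frac{\beta^2}2\int_0^1\alpha|U|^2ds\Bigr].
\end{equation}
The maximum is over bounded progressively measurable processes, and it is attained at $U_s=\nabla\Phi_\alpha(s,X_s)$.

\subsection{Complete monotonicity}

Let $u$ be a smooth radial function. Write $r=|x|$ and $\rho=r^2/2$, and set
\[
a=\frac{u_r}{r}=\partial_\rho u,\qquad c=u_{rr},\qquad a_j=(-\partial_\rho)^ja,\qquad c_j=(-\partial_\rho)^jc,\qquad b=a_1,\qquad k=c_1 .
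\]
Then
\begin{equation}\label{radial}
\nabla u=ax,\qquad \nabla^2u=aI-b\,xx^T,\qquad c_j=(2j+1)a_j-r^2a_{j+1}.
\end{equation}
In particular, $a-c=r^2b$ and $k=3b-r^2a_2$.

\begin{lemma}\label{shape}
Let $\alpha\in\pr([0,1])$, $s\in[0,1]$ and $u=\Phi_\alpha(s,\cdot)$.
\begin{enumerate}
\item[(a)] We have $a_j\geq0$ and $c_j\geq0$ for all $j\geq0$. Moreover, $a,b,c>0$.
\item[(b)] The function $\omega=(m-1)b+k-2\alpha(s)ac$ is nonnegative.
\item[(c)] If $m\geq3$, the function $\chi=3c-r^2k$ is nonnegative.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a constant $\zeta\in[0,1]$ and consider the flow $\partial_\tau u=\frac12(\Delta u+\zeta|\nabla u|^2)$, started from a radial function whose derivatives of positive order are bounded. All $a_j$ and $c_j$ are then bounded on bounded time intervals. For $m+2j\geq1$, let
\[
L_j=\rho\,\partial_\rho^2+\Bigl(\frac m2+j+2\zeta\rho a\Bigr)\partial_\rho .
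\]
This is the radial part of $\frac12\Delta+\zeta a\,x\cdot\nabla$ on $\R^{m+2j}$, an operator with bounded drift. The maximum principle therefore applies: a function $f$ of polynomial growth that satisfies $\partial_\tau f\geq L_jf+Kf$, with $K$ bounded, stays nonnegative if it starts so.

Differentiating the equation gives
\[
\partial_\tau a=L_1a+\zeta a^2,\qquad \partial_\tau c=L_0c+(m-1)b+\zeta c^2 .
\]
Since $\partial_\rho(2\rho a)=a+c$, further differentiation gives
\begin{align*}
\partial_\tau a_j&=L_{j+1}a_j+\zeta\sum_{i=1}^j\binom ji(a_{i-1}+c_{i-1})a_{j-i+1}+\zeta\sum_{i=0}^j\binom jia_ia_{j-i},\\
\partial_\tau c_j&=L_jc_j+\zeta\sum_{i=1}^j\binom ji(a_{i-1}+c_{i-1})c_{j-i+1}+\zeta\sum_{i=0}^j\binom jic_ic_{j-i}+(m-1)a_{j+1}.
\end{align*}
Treat the unknowns in the order $a_0,a_1,c_0,a_2,c_1,a_3,\ldots$ In the equation for $a_j$ with $j\geq2$, use \eqref{radial} to write
\[
c_{j-1}a_1=(2j-1)a_{j-1}a_1-(a-c)a_j .
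\]
Every term other than the $L$-term is now a bounded multiple of the current unknown, or a nonnegative multiple of a product of earlier unknowns. By induction, the flow preserves the family of inequalities $a_j,c_j\geq0$.

Next, $\chi=(r\partial_r+3)c$. Apply $r\partial_r+3$ to the equation for $c$, and use $(r\partial_r+3)b=k$ and $r^4a_2=3a-6c+\chi$. The result is
\[
\partial_\tau\chi=L_{-1}\chi+\zeta(2c-a)\chi+2(m-3)k+\zeta r^4ca_2 .
\]
So for $m\geq3$, the inequality $\chi\geq0$ is preserved along with the previous ones.

To verify these inequalities for $\Lambda$, run the flow with $\zeta=1$ from $u_0=\sqrt{m(1+r^2)}$. They hold for $u_0$, because there $(a,c,\chi)=\sqrt m\,(\theta^{-1/2},\theta^{-3/2},3\theta^{-5/2})$ with $\theta=1+2\rho$. By the Cole-Hopf formula,
\[
u(\tau,x)-u(\tau,0)=-\frac{|x|^2}{2\tau}+\log\int e^{x\cdot\sigma}\nu_\tau(d\sigma),
\]
where $\nu_\tau$ is the probability measure on $\R^m$ with density proportional to $e^{u_0(\tau\sigma)-\tau|\sigma|^2/2}$. This density is radial and lies within constant factors of the normalization of $e^{-\tau(|\sigma|-\sqrt m)^2/2}$. Hence the right side converges to $\Lambda$ as $\tau\to\infty$, locally uniformly with all derivatives. The inequalities thus hold for $\Lambda$, and then for $\Phi_\alpha(s,\cdot)$ whenever $\alpha$ is a step function.

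For (b), note that $\omega=-\partial_\rho(\Delta u+\zeta|\nabla u|^2)$ when $\alpha(s)=\zeta$. The function in parentheses is $2\partial_\tau u$ and solves $\partial_\tau f=L_0f$. Thus $\partial_\tau\omega=L_1\omega+\zeta(a+c)\omega$. At $s=1$ we have $\omega=0$ by \eqref{stat}. When $s$ decreases across a jump of $\alpha$, the function $\omega$ increases. This proves (b) for step functions.

The weak inequalities extend to all $\alpha$ by approximation with step functions satisfying $\alpha_n(s)=\alpha(s)$. By Bernstein's theorem, a completely monotone function is either positive or identically zero. Since $u$ is Lipschitz and nonconstant, none of $a,b,c$ vanishes identically.
\end{proof}

Part (b) is the analogue of an inequality in \cite{L2}. The factorization in the next lemma is also used there. The additional point here is that the second factor is a mixture of Gaussians.

\begin{lemma}\label{mixture}
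Let $\alpha$ be a step function and $s\in(0,1]$. There is a positive measure $\Pi$ on $(0,\infty)$ such that $X_s$ has density
\[
e^{\alpha(s)\Phi_\alpha(s,x)}\int e^{-\lambda|x|^2/2}\,\Pi(d\lambda).
\]
\end{lemma}

\begin{proof}
Consider the measure $f_s(dx)=e^{-\alpha(s)\Phi_\alpha(s,x)}\mathbb P(X_s\in dx)$. Where $\alpha$ is constant, $X$ is the Doob transform of $\beta W$ by $e^{\alpha\Phi_\alpha}$, so $f_s$ evolves by the heat equation. At a jump of $\alpha$ of size $\theta$, including a jump at $0$, the measure is multiplied by $e^{-\theta\Phi_\alpha(s,\cdot)}$. This factor is completely monotone in $\rho$, because $\partial_\rho\Phi_\alpha=a$ is. By Bernstein's theorem it is a mixture of the functions $e^{-\lambda\rho}$, $\lambda\geq0$. Both operations therefore preserve mixtures of centered isotropic Gaussian measures, and the law of $h\xi$ is such a measure. For $s>0$, all components are nondegenerate.
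\end{proof}

\subsection{Derivatives of $\phi_\alpha$ and optimality}

Write $\Phi=\Phi_\alpha$, and let the subscripts $i,j,l,n$ denote spatial derivatives. Set
\[
A(s)=\E|\nabla^3\Phi(s,X_s)|^2,\qquad B(s)=\E\tr\bigl(\nabla^2\Phi(s,X_s)\bigr)^3,
\]
\[
T=|\nabla^4\Phi|^2-12\alpha(s)S+6\alpha(s)^2\tr(\nabla^2\Phi)^4,\qquad S=\sum_{i,j,l,n}\Phi_{ij}\Phi_{iln}\Phi_{jln}.
\]

\begin{lemma}\label{deriv}
The process $M_s=\nabla\Phi(s,X_s)$ is a martingale, and
\[
\phi_\alpha'(s)=\frac{\beta^2}{m}\E|\nabla^2\Phi(s,X_s)|^2>0 .
\]
The functions $\phi_\alpha'$, $A$ and $B$ are Lipschitz, $B>0$, and for almost every $s$,
\begin{equation}\label{second}
\phi_\alpha''=\frac{\beta^4}{m}(A-2\alpha B),\qquad A'-2\alpha B'=\beta^2\,\E T(s,X_s).
\end{equation}
More generally, if $Q$ is a polynomial in the spatial derivatives of $\Phi$ of positive order, then $\E Q(s,X_s)$ is Lipschitz with derivative $\E Q_0(s,X_s)+\alpha(s)\E Q_1(s,X_s)$, where $Q_0,Q_1$ are polynomials of the same kind.
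\end{lemma}

\begin{proof}
For a step function $\alpha$, It\^o's formula and \eqref{pde} give, along $(s,X_s)$,
\begin{align*}
d\Phi_i&=\beta\nabla\Phi_i\cdot dW,\\
d\Phi_{ij}&=\beta\nabla\Phi_{ij}\cdot dW-\beta^2\alpha\sum_n\Phi_{in}\Phi_{nj}\,ds,\\
d\Phi_{ijl}&=\beta\nabla\Phi_{ijl}\cdot dW-\beta^2\alpha\sum_n(\Phi_{in}\Phi_{njl}+\Phi_{jn}\Phi_{nil}+\Phi_{ln}\Phi_{nij})\,ds .
\end{align*}
For every higher derivative, the drift is again $\alpha$ times a polynomial. This yields the formulas for $\phi_\alpha'$, $\phi_\alpha''$ and $\E Q$, as well as
\[
A'=\beta^2\E\bigl[|\nabla^4\Phi|^2-6\alpha S\bigr],\qquad B'=3\beta^2\E\bigl[S-\alpha\tr(\nabla^2\Phi)^4\bigr].
\]
In integrated form, these identities extend to all $\alpha$ by approximation. The positivity statements hold because the eigenvalues $a$ and $c$ of $\nabla^2\Phi$ are positive.
\end{proof}

The next proposition is the vector form of results in \cite{AC15,Chen17,JT17}.

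\begin{proposition}\label{opt}
The functional $\cP$ has a unique minimizer. A distribution function $\alpha$ is this minimizer if and only if every point in the support of $d\alpha$ minimizes
\[
G_\alpha(s)=\int_s^1(\phi_\alpha(s')-s')\,ds'
\]
over $[0,1]$. In that case, every such point $s$ satisfies
\begin{equation}\label{support}
s<1,\qquad\phi_\alpha(s)=s,\qquad\phi_\alpha'(s)\leq1 .
\end{equation}
\end{proposition}

\begin{proof}
A minimizer exists by compactness in $L^1$. Let $M$ be the martingale associated with $\alpha$, and use $U=M$ in the representation \eqref{control} for another distribution function $\alpha_1$. Bound $\Lambda$ from below by its tangent plane at $X^\alpha_1$. Since $\E M_1\cdot M_s=m\phi_\alpha(s)$, we obtain
\begin{equation}\label{tangent}
\cP(\alpha_1)-\cP(\alpha)\geq\frac{m\beta^2}2\int_0^1(\alpha_1-\alpha)(\phi_\alpha(s)-s)\,ds=\frac{m\beta^2}{2}\int G_\alpha\,d(\alpha_1-\alpha).
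\end{equation}
As $\Lambda$ is strictly convex, equality forces $\int_0^1(\alpha_1-\alpha)M\,ds=0$ almost surely. The second moment of this vector is at least $m\int_0^1(\int_s^1(\alpha_1-\alpha))^2\phi_\alpha'(s)\,ds$. So \eqref{tangent} is strict unless $\alpha_1=\alpha$. The stated condition therefore implies that $\alpha$ is the unique minimizer.

Conversely, let $\alpha$ be a minimizer and set $\alpha_\theta=(1-\theta)\alpha+\theta\alpha_1$. Apply \eqref{tangent} to $\cP(\alpha)-\cP(\alpha_\theta)\leq0$, divide by $\theta$ and let $\theta\downarrow0$. This gives $\int G_\alpha\,d(\alpha_1-\alpha)\geq0$ for all $\alpha_1$, which is the stated condition.

Since $\phi_\alpha(1)<1$, the point $1$ does not minimize $G_\alpha$. Since $G_\alpha'(0)=-\phi_\alpha(0)\leq0$, we have $G_\alpha'=0$ and $G_\alpha''\geq0$ at every minimum point, even at $0$. This proves \eqref{support}.
\end{proof}

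\section{Proof of Theorem \ref{thm1}}\label{sec3}

Uniqueness was shown in Proposition \ref{opt}. Let $R(\sigma,\sigma')=N^{-1}\sum_i\sigma_i(\sigma_i')^T$. Then
\[
\E H_N(\sigma)H_N(\sigma')=N\Bigl(\frac{\beta^2}2|R(\sigma,\sigma')|^2+h^2\tr R(\sigma,\sigma')\Bigr),\qquad\tr R(\sigma,\sigma)=m .
\]

\paragraph{Upper bound.} Fix a step function $\alpha$ with $\alpha(1-)<1$; such functions are dense in $\pr([0,1])$. Fix $\varepsilon>0$ and a positive semidefinite matrix $D$ with trace $m$. Let $F_N(D)$ be the free energy restricted to the set $\Sigma=\{|R(\sigma,\sigma)-D|\leq\varepsilon\}$, which we may assume has positive measure. We claim that
\begin{equation}\label{upper}
F_N(D)\leq\cP(\alpha)+\beta^2\varepsilon^2/4 .
\end{equation}
The configuration space is covered by a number of such sets that does not depend on $N$. By Gaussian concentration, \eqref{upper} therefore implies $\limsup_NF_N\leq\min\cP$.

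To prove \eqref{upper}, we use Guerra's interpolation \cite{Guerra} along a path adapted to $D$. Work in an eigenbasis of $D$, with eigenvalues $d_1\geq\dots\geq d_m$. Put $s_0=h^2/\beta^2$. Extend $\alpha$ by $0$ to $[-s_0,0)$ and extend $\Phi=\Phi_\alpha$ by \eqref{pde}, so that $\Phi(-s_0,0)=\E\Phi(0,h\xi)$. For $s\in[-s_0,1]$, let $\pi(s)$ be the diagonal matrix with entries
\[
\pi_j(s)=\max(d_j-\tau(s),-s_0),
\]
where $\tau(s)\in[0,d_1+s_0]$ is determined by $\tr\pi(s)=ms$. Then $\pi(1)=D$ and $\pi(-s_0)=-s_0I$. Except at finitely many points,
\[
\pi'(s)=\frac{m}{n(s)}P_s,
\]
where $P_s$ is the projection on the first $n(s)$ coordinates and $n$ is a right-continuous nondecreasing step function. Set
\[
\kappa(s)=h^2I+\beta^2\pi(s),\qquad\tilde\alpha(s)=\frac{n(s)}m\alpha(s).
\]
The function $\tilde\alpha$ is nondecreasing. For $s\geq0$,
\begin{equation}\label{penalty}
\frac{d}{ds}|\pi|^2=\frac{2m}{n}\tr(P_s\pi)=\frac{2m}n\bigl(ms+(m-n)s_0\bigr)\geq\frac{2m^2s}{n}.
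\end{equation}

Let $(v_\gamma)$ be a Ruelle probability cascade \cite[Chapter 2]{Pan13} whose overlap $\gamma\wedge\gamma'\in[0,1]$ has distribution function $\tilde\alpha$ on $[0,1)$, with $\gamma\wedge\gamma=1$. Let $Z_i(\gamma)\in\R^m$ and $Y(\gamma)\in\R$ be independent centered Gaussian processes with covariances $\kappa(\gamma\wedge\gamma')$ and $\frac{\beta^2}2|\pi(\gamma\wedge\gamma')|^2$, respectively. They exist because both functions are nonnegative and nondecreasing on $[0,1]$. Define
\[
\varphi(\theta)=\frac1N\E\log\sum_\gamma v_\gamma\int_\Sigma\exp\Bigl(\sqrt\theta\bigl(H_N(\sigma)+\sqrt NY(\gamma)\bigr)+\sqrt{1-\theta}\sum_iZ_i(\gamma)\cdot\sigma_i\Bigr)d\nu^{\otimes N}.
\]
With $\langle\cdot\rangle$ denoting the associated Gibbs average, Gaussian integration by parts gives
\[
\varphi'(\theta)=\frac{\beta^2}4\E\bigl\langle|R(\sigma,\sigma)-D|^2-|R(\sigma,\sigma')-\pi(\gamma\wedge\gamma')|^2\bigr\rangle\leq\frac{\beta^2\varepsilon^2}4 .
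\]
By the cascade recursion \cite[Theorem 2.9]{Pan13} and \eqref{penalty},
\[
\varphi(1)=F_N(D)+\frac{\beta^2}4\int_0^1\tilde\alpha\,d|\pi|^2\geq F_N(D)+\frac{m\beta^2}2\int_0^1s\alpha(s)\,ds .
\]

It remains to show that $\varphi(0)\leq\Phi(-s_0,0)$. Let $(V_s)$ be a centered Gaussian process with independent increments and covariance $\kappa(s)$ at time $s$. Then $V_s$ lies in the range of $P_s$. For $x$ in this range, \eqref{radial} and $b\geq0$ give
\[
\tr(\kappa'\nabla^2\Phi)=\beta^2\Bigl(ma-\frac mnr^2b\Bigr)\leq\beta^2\Delta\Phi,\qquad
\tilde\alpha\,\nabla\Phi\cdot\kappa'\nabla\Phi=\beta^2\alpha|\nabla\Phi|^2 .
\]
If $\tilde\alpha=\zeta$ on $[s,s')$, then It\^o's formula and \eqref{pde} yield
\[
\frac1\zeta\log\E\bigl[e^{\zeta\Phi(s',V_{s'})}\,\big|\,V_s\bigr]\leq\Phi(s,V_s),
\]
where the left side is a conditional expectation if $\zeta=0$. Drop the constraint $\sigma\in\Sigma$ in $\varphi(0)$. The cascade recursion computes the resulting upper bound by applying exactly these operations, starting from $\Lambda(V_1)$. Hence $\varphi(0)\leq\Phi(-s_0,0)$, and \eqref{upper} follows.

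\paragraph{Lower bound.} We use symmetry to identify the optimal matrix path, an idea applied to the Potts model in \cite{BS,HBCPotts}. By a path we mean a bounded, right-continuous, nondecreasing map from $[0,1)$ to the positive semidefinite matrices. For a step path $\kappa$ with final value $\kappa(1)$, let
\[
\Psi(\kappa)=\E\log\sum_\gamma v_\gamma\int\exp\Bigl(Z(\gamma)\cdot\sigma-\frac12\sigma\cdot\kappa(1)\sigma\Bigr)\nu(d\sigma).
\]
Here the parameters of the cascade are the jump points of $\kappa$, and the covariances of $Z$ at the successive levels are the values of $\kappa$. The functional $\Psi$ is Lipschitz in $L^1$ and extends to all paths. For scalar paths, Gaussian interpolation and $|\sigma\cdot\sigma'|\leq m$ give
\begin{equation}\label{lip}
|\Psi(fI)-\Psi(\tilde fI)|\leq\frac m2\|f-\tilde f\|_{L^1}.
\end{equation}
Define
\[
\mathcal I(\kappa)=\inf_{\pi}\Bigl\{\Psi(\kappa+\beta^2\pi)+\frac{\beta^2}4\int_0^1|\pi|^2\Bigr\},
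\]
where the infimum is over paths with $|\pi|\leq m$. We need two known results, stated here in our normalization of the spins.
\begin{itemize}
\item Chen and Mourrat \cite[Proposition 8.1]{CM}, see also \cite[Theorem 1.1]{CI}:
\[
\lim_{N\to\infty}\frac1N\E\log\int\exp\Bigl(H_N(\sigma)-\frac{N\beta^2}4|R(\sigma,\sigma)|^2-\frac{Nmh^2}2\Bigr)d\nu^{\otimes N}=\mathcal I(h^2I).
\]
\item Chen and Issa \cite[Theorem 1.3]{CI}: if $f$ is a scalar path with $f(0)=0$ whose difference quotients are bounded below by a positive constant, then the infimum defining $\mathcal I(fI)$ is attained at exactly one path.
\end{itemize}

Take such paths $f_n$ with $f_n\to h^2$ in $L^1$. The functional defining $\mathcal I(f_nI)$ is invariant under $\pi\mapsto O\pi O^T$ for every orthogonal matrix $O$. Its unique minimizer is therefore of the form $p_nI$. By \eqref{lip} and $p^2-1\geq2(p-1)$, replacing $p_n$ by $\min(p_n,1)$ does not increase the functional. So $p_n\leq1$.

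Let $\alpha_n$ be the distribution function of $p_n$ under Lebesgue measure. The cascade recursion and \eqref{stat} give
\[
\Psi\bigl((h^2+\beta^2p_n)I\bigr)=\E\Phi_{\alpha_n}(0,h\xi)-\frac m2(h^2+\beta^2),
\]
first for step paths and then by continuity. Also $\int_0^1p_n^2=1-2\int_0^1s\alpha_n(s)\,ds$. Hence
\[
\mathcal I(h^2I)=\lim_n\mathcal I(f_nI)\geq\min\cP-\frac{m\beta^2}4-\frac{mh^2}2 .
\]
Finally, $|R(\sigma,\sigma)|^2\geq m$ because the trace equals $m$. The first quoted result now gives $\liminf_NF_N\geq\min\cP$. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec4}

The proof rests on the following estimate, which holds for every $\alpha$, optimal or not.

\begin{proposition}\label{key}
There is a constant $\varepsilon_0>0$ such that for all $m\geq2$, $\beta>0$, $h\geq0$, $\alpha\in\pr([0,1])$ and $s\in(0,1]$,
\[
\E T(s,X_s)\geq\varepsilon_0\,\E b(s,X_s)^2>0 .
\]
\end{proposition}

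By \eqref{second}, it follows that $\phi_\alpha'$ is strictly convex on every interval on which $\alpha$ is constant. We first show that
\begin{equation}\label{top}
A(s)<2B(s)\quad\text{whenever }\alpha(s)=1 .
\end{equation}
Indeed, by \eqref{stat} we have $\Phi(s',\cdot)=\Lambda+\frac{m\beta^2}2(1-s')$ for $s'\in[s,1]$. Use this formula, with $\alpha=1$, to continue $\Phi$, $X$ and $\phi_\alpha$ to all $s'>1$. Up to an additive constant in $\Phi$, the system on $[0,L]$ is a time change of the system on $[0,1]$ with $\beta\sqrt L$ in place of $\beta$. So Proposition \ref{key} still applies, and $\phi_\alpha'$ is strictly convex on $[s,\infty)$. It is also bounded. Its right derivative at $s$ is therefore negative, which is \eqref{top}.

\paragraph{Inside the AT line.} Assume \eqref{at} and take $\alpha=1_{[q,1]}$. Then $X_q=h\xi+\beta W_q$. Thus $\phi_\alpha(q)=q$, and $\phi_\alpha'(q)$ is the left side of \eqref{at}. By \eqref{second} and \eqref{top}, $\phi_\alpha'$ is nondecreasing on $[0,q]$ and decreasing on $[q,1]$. Hence $\phi_\alpha'\leq1$ everywhere. So $G_\alpha$ is convex with $G_\alpha'(q)=0$, and Proposition \ref{opt} gives $\mu_P=\delta_q$. This proves (i).

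\paragraph{Beyond the AT line.} Assume that \eqref{at} fails. Write $\alpha=\alpha_P$ and $\phi=\phi_{\alpha_P}$. Let $q_-\leq q_+<1$ be the smallest and largest points in the support of $\mu_P$. Since $\alpha=0$ on $[0,q_-)$, we have $X_s=h\xi+\beta W_s$ for $s\leq q_-$. The tensor $\nabla^3\Phi(s,\cdot)$ does not vanish identically, so
\begin{equation}\label{Apos}
A(s)>0\quad\text{for }0<s\leq q_- .
\end{equation}
If $h>0$, then $\phi(0)>0$, so $q_->0$ by \eqref{support}. If $h=0$, then $q_-=0$. Otherwise \eqref{second} and \eqref{Apos} would give $\phi'<\phi'(q_-)\leq1$ on $[0,q_-)$, contradicting $\phi(0)=0$ and $\phi(q_-)=q_-$.

Suppose that $q_-=q_+$. For $h>0$, the identity $\phi(q_-)=q_-$ is then \eqref{fixed}. So $q_-=q$ for every $h\geq0$, and $\phi'(q_-)\leq1$ is exactly \eqref{at}. This contradiction shows that $q_-<q_+$.

Suppose next that $s_1<s_2$ are in the support and that $\mu_P((s_1,s_2))=0$. Then $\phi'$ is strictly convex on $[s_1,s_2]$ and at most $1$ at both ends. So $\phi(s_2)-\phi(s_1)<s_2-s_1$, contradicting \eqref{support}. The support is therefore $[q_-,q_+]$.

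On this interval $\phi(s)=s$, so $\phi''=0$. By \eqref{second} and right continuity,
\[
\alpha(s)=\frac{A(s)}{2B(s)},\qquad q_-\leq s<q_+ .
\]
We now bootstrap as in \cite{ACprop}. If all the expectations $\E Q(s,X_s)$ of Lemma \ref{deriv} are $C^j$ on $[q_-,q_+]$, then so is $A/(2B)$, and hence these expectations are $C^{j+1}$. Thus $A/(2B)$ is smooth on $[q_-,q_+]$. In the interior, its derivative is
\[
\varrho(s)=\frac{A'-2\alpha B'}{2B}=\frac{\beta^2\,\E T(s,X_s)}{2B(s)}\geq\frac{\varepsilon_0\beta^2\,\E b(s,X_s)^2}{2B(s)} .
\]
The last expression is continuous and positive on $[q_-,q_+]$, so $\varrho>0$ on the closed interval.

Finally, $w_+=1-A(q_+)/(2B(q_+))>0$ by \eqref{top}. The mass $w_-=A(q_-)/(2B(q_-))$ is positive for $h>0$ by \eqref{Apos}. It vanishes for $h=0$, since $\Phi(0,\cdot)$ is even and so $\nabla^3\Phi(0,0)=0$. \qed

\section{Proof of Proposition \ref{key}}\label{sec5}

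By approximation, we may assume that $\alpha$ is a step function. Fix $s$, and write $u=\Phi_\alpha(s,\cdot)$ and $\zeta=\alpha(s)$. By Lemma \ref{mixture}, it suffices to prove that
\begin{equation}\label{goal}
\int_{\R^m}(T-\varepsilon_0b^2)\,e^{\zeta u-\lambda r^2/2}dx\geq0\qquad\text{for all }\lambda>0 .
\end{equation}
Set $\ell=\lambda r^2$, and for a smooth radial function $\eta$ let
\[
\cD\eta=(m+\zeta r^2a)\eta+r\eta_r .
\]
The divergence of $\eta\,e^{\zeta u-\lambda r^2/2}x$ is $(\cD\eta-\ell\eta)e^{\zeta u-\lambda r^2/2}$. So \eqref{goal} follows if we find $\eta$, with $\eta$ and $\eta_r$ of polynomial growth, such that pointwise
\begin{equation}\label{pointwise}
T-\cD\eta+\ell\eta\geq\varepsilon_0b^2 .
\end{equation}
Completing squares after subtracting a divergence is also the method of Cheng and Geng \cite{CG} for derivatives of the entropy along the heat flow.

\subsection{Reduction to algebra}

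Introduce the variables
\[
y=\frac ca,\qquad v=1-y=\frac{r^2b}{a},\qquad t=\frac kb,\qquad z=\frac{u_{rrrr}}b,\qquad p=\frac{\zeta a^2}b .
\]
Since $u_{rrr}=-rk$, the definitions and \eqref{radial} give
\begin{equation}\label{rules}
ra_r=-av,\quad rc_r=-avt,\quad rb_r=b(t-3),\quad rk_r=-b(z+t),\quad\zeta r^2a=pv .
\end{equation}
Lemma \ref{shape} yields
\begin{equation}\label{constraints}
0\leq y\leq1,\qquad0\leq t\leq3,\qquad y(z+t)\geq vt^2,\qquad0\leq2py\leq m-1+t,
\end{equation}
and also $vt\leq3y$ when $m\geq3$. The third inequality in \eqref{constraints} is $c\,c_2\geq c_1^2$, which holds because a completely monotone function is log-convex.

At the point $x=re_1$, for indices $i,j,l,n\geq2$, the derivatives of $u$ of orders two to four are
\begin{gather*}
u_{11}=c,\qquad u_{ij}=a\delta_{ij},\qquad u_{111}=-rk,\qquad u_{1ij}=-rb\,\delta_{ij},\\
u_{1111}=bz,\qquad u_{11ij}=(2b-k)\delta_{ij},\qquad u_{ijln}=-b(\delta_{ij}\delta_{ln}+\delta_{il}\delta_{jn}+\delta_{in}\delta_{jl}).
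\end{gather*}
Up to permutations of the indices, all others vanish. In particular,
\[
S=r^2\bigl(ck^2+(m-1)(2a+c)b^2\bigr).
\]
Therefore
\begin{equation}\label{That}
\begin{split}
\frac T{b^2}={}&3(m^2-1)+6(m-1)(t-2)^2+z^2\\
&-12pv\bigl[(m-1)(2+y)+yt^2\bigr]+6p^2(m-1+y^4).
\end{split}
\end{equation}
In both cases below, $\eta$ is chosen so that the term $-12pvyt^2$ cancels.

\subsection{The case $m\geq3$}

Take
\[
\eta=3\zeta\bigl[(4ac-c^2)b-(a^2-2c^2)k\bigr]=3b^2pF,\qquad F=4y-y^2-(1-2y^2)t .
\]
We have $F\geq0$. This is clear if $2y^2\geq1$. Otherwise, $vt\leq3y$ gives $vF\geq y(1-5y+7y^2)\geq0$. So we may drop the term $\ell\eta$ in \eqref{pointwise}.

First let $m=3$. By \eqref{rules},
\[
\frac{\cD\eta}{b^2}=3p\bigl[-4vy-4vyt^2+(y^2+8y-4)t+(1-2y^2)z+pvF\bigr].
\]
Subtracting this from \eqref{That}, we get
\begin{equation}\label{m3}
\frac{T-\cD\eta}{b^2}=\Bigl(z-\frac32p(1-2y^2)\Bigr)^2+R_0-R_1p+R_2p^2,
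\end{equation}
where
\begin{align*}
R_0&=24+12(t-2)^2,\\
R_1&=6(4+2y-y^2)+3(y^2+8y-4)(t-2),\\
R_2&=\tfrac{39}4+9y^2-3y^4-3vF .
\end{align*}
By the Cauchy-Schwarz inequality, $R_1^2/R_0\leq\frac32(4+2y-y^2)^2+\frac34(y^2+8y-4)^2$. Expanding gives
\[
4R_2-\frac{R_1^2}{R_0}\geq3(1-4y+2y^2)^2+\frac{15}4y^3(8-7y)+12v(1-2y^2)t .
\]
For $y\leq0.7$, the three terms are nonnegative and the first two have no common zero. For $y\in[0.7,1]$, the log-concave function $y^3(8-7y)$ is at least $1$ at both endpoints, so the second term is at least $3.75$. On the same interval, $2y^2-1\leq\frac{10}3(y-0.7)$ by convexity. The third term is thus at least $-120(1-y)(y-0.7)\geq-2.7$.

Hence $4R_0R_2>R_1^2$ on the compact set $0\leq y\leq1$, $0\leq t\leq3$. The right side of \eqref{m3} is therefore bounded below by a positive constant.

For $m\geq4$, the quantity $(T-\cD\eta)/b^2$ equals the right side of \eqref{m3} plus
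\[
(m-3)\Bigl[3(m+3)+6(t-2)^2-p\bigl(18-3y^2-3(1-2y^2)(t-2)\bigr)+6p^2\Bigr].
\]
The bracket is nonnegative, because $(18+3|t-2|)^2\leq24(21+6(t-2)^2)$. This proves \eqref{pointwise} for all $m\geq3$.

\subsection{The case $m=2$}

Here $\eta$ depends on $\lambda$. Take $\eta=\eta_1+\ell\eta_2$, where
\begin{align*}
\eta_1&=\zeta\bigl[4abc-2(a^2-3c^2)k\bigr]=b^2p\bigl[4y-2(1-3y^2)t\bigr],\\
\eta_2&=2\zeta bc(a+c)=2b^2py(1+y).
\end{align*}
Since $r\ell_r=2\ell$,
\[
T-\cD\eta+\ell\eta=T-\cD\eta_1+\ell(\eta_1-\cD\eta_2-2\eta_2)+\ell^2\eta_2 .
\]
By \eqref{rules}, $\cD\eta_2+2\eta_2=b^2p[4y^2-2(1-3y^2)t]+pv\eta_2$. Therefore
\[
\eta_1-\cD\eta_2-2\eta_2=v\eta_2\Bigl(\frac2{1+y}-p\Bigr)\geq-v\eta_2(p-1).
\]
Completing the square in $\ell$ and using $2py\leq1+t$, we obtain
\begin{equation}\label{ell}
\frac{T-\cD\eta+\ell\eta}{b^2}\geq\frac{T-\cD\eta_1}{b^2}-\frac14(1+t)(1+y)v^2(p-1)^2 .
\end{equation}

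Next, \eqref{rules} gives
\begin{align*}
\frac{\cD\eta_1}{b^2}={}&p\bigl[4y^2-8y-12vyt^2+(6y^2+4y-2)t+2(1-3y^2)z\bigr]\\
&+p^2v\bigl[4y-2(1-3y^2)t\bigr].
\end{align*}
Together with \eqref{That}, this yields the identity
\begin{equation}\label{m2}
\frac{T-\cD\eta_1}{b^2}=\bigl(z-p(1-3y^2)-4vy\bigr)^2+8v\bigl(y(z+t)-vt^2\bigr)+R_0-R_1p+R_2p^2,
\end{equation}
where now
\begin{align*}
R_0&=9+6(t-2)^2+8v(vt^2-yt)-16v^2y^2,\\
R_1&=24-20y-8y^2+8vy(1-3y^2)+(6y^2+4y-2)t,\\
R_2&=5-4y+10y^2-3y^4+2v(1-3y^2)t .
\end{align*}
The first two terms on the right of \eqref{m2} are nonnegative, the second by \eqref{constraints}. So the right side of \eqref{ell} is at least
\begin{equation}\label{quad}
(R_0-R_1+R_2)+(2R_2-R_1)(p-1)+K(p-1)^2,
\end{equation}
where $K=R_2-\frac14(1+t)(1+y)v^2$.

We claim that $K\geq17/4$. Since $K$ is affine in $t$, it suffices to check $t=0$ and $t=3$. At $t=0$, the bound $(1+y)v^2\leq1$ gives
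\[
K-\frac{17}4\geq\frac12(1-4y)^2+2y^2-3y^4 .
\]
This is nonnegative if $y^2\leq2/3$. For larger $y$, the first term exceeds $2$ and the rest is at least $-1$. At $t=3$,
\[
K=10-\frac{25}2y+7y^2+\frac72y(2y-1)^2+3y^3v\geq10-\frac{625}{112}>\frac{17}4 .
\]

After replacing $K$ by $17/4$, the expression \eqref{quad} is a quadratic form in the vector $(p-1,t,1)$. Its symmetric matrix $J(y)$ has entries
\begin{align*}
J_{11}&=\tfrac{17}4,&J_{12}&=3-4y-9y^2+6y^3,\\
J_{22}&=14-16y+8y^2,&J_{13}&=-7+2y+18y^2+12y^3-15y^4,\\
J_{33}&=14+8y+10y^2+56y^3-43y^4,&J_{23}&=-10-7y-2y^2+3y^3 .
\end{align*}
The leading principal minors of $J(0)$ are $17/4$, $101/2$ and $16$, so $J(0)$ is positive definite. Expanding the determinant gives
\begin{align*}
4\det J(y)={}&64-68y+3371y^2-2720y^3-27232y^4+57020y^5\\
&-27585y^6-13920y^7+8628y^8+5688y^9-3168y^{10}.
\end{align*}
This polynomial equals $\sum_{j=0}^{10}C_jy^j(1-y)^{10-j}$, with
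\[
(C_0,\ldots,C_{10})=(64,572,5639,29480,55844,32844,-5323,-3156,778,508,78).
\]
The two negative terms are dominated by those with $j=5$ and $j=9$. Indeed, for $y<1$ and $w=y/(1-y)$, we have $w\leq1+w^2/4$, and so
\[
5323w+3156w^2\leq5323+4487w^2<32844+508w^4 .
\]
The last step uses $4487^2<4\cdot27521\cdot508$. Thus $\det J>0$ on $[0,1]$.

By continuity of the eigenvalues, $J(y)$ is positive definite, uniformly in $y\in[0,1]$. The vector $(p-1,t,1)$ has norm at least $1$, so \eqref{quad} is bounded below by a positive constant. This proves \eqref{pointwise} for $m=2$ and completes the proof. \qed

\begin{remark}
The Gaussian law of the field is essential to two steps: it supplies the initial segment of the path in Section \ref{sec3}, and the initial condition in Lemma \ref{mixture}. A uniform field destroys the radial symmetry, and our argument does not address the Gabay-Toulouse line. Also, as in \cite{Chen21}, Theorem \ref{thm2} describes the minimizer of the Parisi formula at positive temperature. We do not prove that the law of the overlap in the finite system converges.
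\end{remark}

\end{document}
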